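# A martingale formula for the minimax regret in finite-dimensional full-information games and a class of point-local games

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial monitoring, a learner repeatedly picks an action, an opponent picks an outcome, and the pair determines the learner's loss and feedback. When there are very many actions, the minimax regret depends on the geometry of the game at many scales. We determine its order for two classes of games with compact sets of $[0,1]$-valued loss vectors. The first consists of all full-information games whose loss vectors have finite dimension. The second consists of the globally observable games with finitely many outcomes and symbols in which all actions tie under a fully supported outcome distribution; for this class we consider pseudo-regret against opponents who may react to the past.

Up to constant factors and an additive term of order $\log T$, the minimax regret equals $\min\{T,\inf_\lambda(\lambda T+W(\lambda))\}$. Here $W(\lambda)$ is the largest quadratic variation of a martingale of mixed actions, in a norm that measures the cost of estimating loss differences. The constants depend on neither the horizon nor the number of actions. As consequences, a nontrivial game in the first class has logarithmic regret if and only if it is mixable, and we list all possible growth rates for full-information games with two outcomes.

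**Keywords:** partial monitoring, online linear optimization, minimax regret, mixability

## 1. Introduction

A learner and an opponent play a known game for $T$ rounds. In each round the learner selects an action and the opponent selects an outcome. The learner then incurs a loss and sees a feedback symbol. Its *regret* is the amount by which its total loss exceeds that of the best fixed action.

For an example, take a forecaster who acts every morning and sees every evening whether it rained. If the decision is whether to carry an umbrella, the minimax regret has order $\sqrt T$. If the decision is a probability scored by the square loss, the order is $\log T$. A general decision problem mixes many umbrella-like decisions, whose thresholds may cluster at many scales. What is its regret? How does the answer change when the feedback is incomplete?

For a fixed finite game the order is $0$, $\sqrt T$, $T^{2/3}$ or $T$ (Bartók et al., 2014; Lattimore and Szepesvári, 2019). This classification hides game-dependent constants, and so does not extend to large or infinite action sets. Bartók (2013) showed that the structure of a game can replace the number of actions in a regret bound. His algorithm plays in *point-local* games, which are sets of actions that are optimal simultaneously, and changes between them logarithmically often. Its bound involves the size of the largest such game and the distance $\epsilon_{\mathcal G}$ between non-neighboring cells. Lattimore and Szepesvári (2019) simplified and sharpened this result.

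General bounds were later obtained from the information ratio and the decision-estimation coefficient (Lattimore and György, 2021; Lattimore, 2022; Foster et al., 2022). Their upper and lower bounds differ by factors that grow with the horizon or the number of actions.

For full information, Abernethy et al. (2009) express the regret as a supremum over joint distributions of all $T$ outcomes, and derive sufficient conditions for the orders $\log T$ and $\sqrt T$. Huang et al. (2017) obtain logarithmic regret from curvature of the action set. Regularized algorithms are known to be nearly optimal when the action and outcome sets are centrally symmetric (Srebro et al., 2011), but in fixed dimension every such nontrivial game has order $\sqrt T$. Mourtada (2023) gives a constant-factor characterization for one particular problem, Gaussian prediction with the logarithmic loss.

We give one formula for the order of the regret (Theorem 11). It applies to bounded losses in two classes of games. For full-information games of dimension $d$, the constants are polynomial in $d$. For globally observable point-local games with finitely many outcomes and a fully supported tie, played against reactive opponents, they are polynomial in two conditioning parameters. Neither the number of actions nor $\epsilon_{\mathcal G}$ enters. We derive three consequences.

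- A nontrivial finite-dimensional full-information game has regret $\Theta(\log T)$ exactly when it is mixable (Theorem 13).
- For nontrivial full-information games with two outcomes, the possible orders are exactly the unbounded nondecreasing functions $r$ that are convex in $\log T$ and for which $r(T)/\sqrt T$ is nonincreasing up to a constant (Theorem 14).
- A Bernoulli linear bandit on the disc has pseudo-regret $\Theta(\sqrt{T\log T})$ against reactive opponents (Proposition 15).

Our lower bound turns Bartók's decomposition around. The opponent moves through a sequence of local problems, and the geometry of these problems can change substantially only logarithmically often.

## 2. Preliminaries

A game has an action set and an outcome set $\mathcal X$. Action $b$ has a loss vector $\ell_b\in[0,1]^{\mathcal X}$ and a *signal matrix* $S_b$, whose column $x$ is the distribution of the feedback symbol under outcome $x$. We assume that the loss vectors form a compact subset of a finite-dimensional space. Their convex hull $K$ is the set of mixed actions. Let $L=\operatorname{span}(K-K)$ and $d=\dim L\ge1$.

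Distributions and weight vectors on actions and outcomes are finitely supported. We write $\langle u,v\rangle=\sum_xu(x)v(x)$. Products and inequalities of vectors are coordinatewise, and a scalar also denotes a constant vector.

In round $t$ the players simultaneously choose $B_t$ and $X_t$. The opponent is *reactive*: it may use all earlier actions, outcomes and symbols. The minimax (pseudo-)regret is
$$R_T=\inf_{\text{learner}}\ \sup_{\text{opponent}}\ \sup_b\ \mathbb E\sum_{t=1}^T\big(\ell_{B_t}(X_t)-\ell_b(X_t)\big).$$
In full-information games our lower bounds use only oblivious opponents, so there all results hold for oblivious opponents too.

For an outcome distribution $q$, put $\phi(q)=\min_b\langle q,\ell_b\rangle$. The *gap* of $a\in K$ is $\Delta_a(q)=\langle q,a\rangle-\phi(q)$. A game is *trivial* if one action is optimal for every outcome.

### 2.1. Properties of a game

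**Definition 1** A game is of *class F* if the feedback symbol is the outcome. It is of *class P* if the following hold:

- There are finitely many outcomes and symbols.
- All actions have the same expected loss under some distribution $\pi$ with $\pi_{\min}=\min_x\pi(x)>0$.
- The game is globally observable: $L\subseteq O$, where $O$ is the span of the rows of the signal matrices.

Class F is online linear optimization with arbitrary compact action sets and bounded outcome sets. The games of class P are point-local in the sense of Bartók (2013), with a common point in the interior of the simplex.

The next definition trades loss against the variance of an estimate, as in exploration by optimisation (Lattimore and Szepesvári, 2020). Throughout, $\lambda\in(0,1]$.

**Definition 2 (Estimation norm)** A *design* is a finitely supported random pair $(B,g)$, where $B$ is an action and $g$ is a real function of the symbol. Let $G$ be the value of $g$ at the symbol obtained by playing $B$, and let $\mathbb E_x$ denote expectation under outcome $x$. The *mean* and the *cost* of the design are the vectors
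$$x\mapsto\mathbb E_xG\qquad\text{and}\qquad x\mapsto\mathbb E_x[\ell_B(x)+G^2].$$
For $a\in K$, set
$$\|v\|_a=\inf\{c>0:\ v/c\text{ is the mean of a design with cost at most }a+\lambda\}.$$

Designs can be mixed and their signs reversed. A design of cost at most $a+\lambda$ has $\mathbb E_xG^2\le2$, so $\|v\|_\infty\le\sqrt2\|v\|_a$. Any design with $|g|\le1$ can be used with probability $\lambda/2$, playing $a$ with $g=0$ otherwise. Thus $\|\cdot\|_a$ is a norm on $L$, and in class P also on $O$.

In class F, Jensen's inequality shows that $v/c$ is admissible exactly when $k+v^2/c^2\le a+\lambda$ for some $k\in K$. The minimax theorem then gives
$$\|v\|_a^2=\sup_q\frac{\langle q,v^2\rangle}{\Delta_a(q)+\lambda}.\tag{1}$$

A *dyadic martingale* is a finite sequence $a_{i+1}=a_i+\varepsilon_{i+1}v_i$. Here $a_0$ is fixed, the $\varepsilon_i$ are independent fair signs, and $v_i$ depends on $\varepsilon_1,\dots,\varepsilon_i$.

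**Definition 3** The *variation* of a dyadic martingale in $K$ is $\mathbb E\sum_i\|v_i\|_{a_i}^2$. Let $W(\lambda)$ be the supremum of these variations, and let
$$\Lambda_T=\min\Big\{T,\ \inf_{0<\lambda\le1}\big(\lambda T+W(\lambda)\big)\Big\}.$$

The function $W$ is nonincreasing and does not involve the horizon.

Our constants depend on one parameter $\kappa\ge4d$. In class F, let $\kappa=4d$. In class P, let $\kappa=4V/\pi_{\min}$, where $V\ge1$ is such that every $v\in O$ with $\|v\|_\infty\le1$ is the mean of a design with $|g|\le V$. Such a $V$ exists because $O$ has finite dimension. For deterministic feedback it is bounded in terms of $|\mathcal X|$ alone, since only finitely many sets of rows are possible.

The next lemma supplies the learner with estimators and the opponent with directions that are costly to observe. Its proof is in Appendix A. For $u\ge0$ write
$$I_b(u,\xi)=\sum_\sigma\frac{(S_b\xi)_\sigma^2}{(S_bu)_\sigma},\qquad 0/0=0.$$

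**Lemma 4** *In a game of class F or P, the following hold for each $a\in K$.*

*(i) If $v\in L$ and $\|v\|_a\le1$, then $v/\kappa$ is the mean of a design with $|g|\le1$ and cost at most $a+3\lambda$.*

*(ii) There are $d$ pairs $(u_i,\xi_i)$ with $\|u_i\|_1\ge1$ and $|\xi_i|\le\kappa u_i$ such that, for all actions $b$ and all $v\in L$,*
$$\tfrac14I_b(u_i,\xi_i)\le\kappa+\langle u_i,\ell_b-a-\lambda\rangle,\tag{2}$$
$$\max_i|\langle\xi_i,v\rangle|\le\|v\|_a\le\kappa\max_i|\langle\xi_i,v\rangle|.\tag{3}$$

### 2.2. Local geometry

Let $D=K+\lambda(K-K)$, a $d$-dimensional convex body with $K$ in its relative interior. It has a self-concordant barrier $F$ with parameter $d$ (Lee and Yue, 2021). Write $|w|_a^2=F''(a)[w,w]$. We use the following standard properties, where $r=|w|_a$ (Nesterov and Nemirovskii, 1994).

- **(B1)** If $r\le1$, then $a\pm w\in D$.
- **(B2)** Inside $D$, $|w|_{a+\theta w}\ge r/(1+\theta r)$ for $\theta\ge0$. Consequently $F(a+w)-F(a)-F'(a)w\ge r^2/(2+2r)$.
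- **(B3)** If $a'+\lambda(a'-a)\in D$, then $F(a')-F(a)\le H$, where $H=d\log(1+1/\lambda)$. In particular, $F$ varies by at most $H$ on $K$.

Suppose that $a=\theta a'+(1-\theta)z$, with $a,a'\in K$, $z\in D$ and $\theta\in[0,1]$. Some $k\in K$ satisfies $k\le z+\lambda$. Mixing a design for $a'$ with the design that plays $k$ and has $g=0$ shows that
$$\theta\|v\|_a\le\|v\|_{a'}.\tag{4}$$
Together with (B1), this gives for $r=|a'-a|_a<1$
$$(1-r)\|v\|_{a'}\le\|v\|_a\le(1+r)\|v\|_{a'}.\tag{5}$$

**Lemma 5** *$W(\lambda)$ is finite. Some dyadic martingale in $K$ has variation at least $W(\lambda)/8$ and has steps satisfying $\|v_i\|_a\le1$ and $|v_i|_a\le1/4$ for all $a\in K$. This martingale satisfies $\mathbb E\sum_i|v_i|_{a_i}^2\le5H/2$.*

**Proof** By (4), the norms $\|\cdot\|_a$ are within a factor $1+1/\lambda$ of one another. They are therefore bounded by one Euclidean norm, and finiteness follows from orthogonality of martingale increments. The norms $|\cdot|_a$ are uniformly bounded by compactness.

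Take a martingale of variation at least $2W(\lambda)/3$. Replace each step $a\to a\pm v$ by a random walk with increments $\pm v/n$, stopped at $a\pm v$. The walk takes $n^2$ steps in expectation. By (4), $\|v\|_{a+\theta v}\ge\|v\|_a/2$ for $|\theta|\le1$, so the new variation is at least $W(\lambda)/6$. Choose $n$ large and truncate at a sufficiently large time.

By (B2), each step raises the expectation of $F$ by at least $\frac25|v_i|_{a_i}^2$. The last claim follows from (B3). ∎

## 3. Algorithm

The algorithm follows a regularized leader. The regularizer is built from extremal martingales, an idea of Pisier (1975) that Srebro et al. (2011) brought to online learning.

**Lemma 6** *There is a lower semicontinuous convex function $\Psi:K\to[-W(\lambda),0]$ such that, whenever $a\pm v\in K$,*
$$\tfrac12\big(\Psi(a+v)+\Psi(a-v)\big)-\Psi(a)\ge\|v\|_a^2.\tag{6}$$

**Proof** Let $-\Psi(a)$ be the supremum of the variations of martingales starting at $a$. Prepending a step proves (6). A bounded midpoint-convex function is convex and continuous on the relative interior of $K$. On the boundary, redefine $\Psi$ by limits along segments from a fixed interior point. This is its lower semicontinuous extension. By (5), inequality (6) passes to the limit. ∎

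Every $d$-dimensional normed space has an *Auerbach basis*: unit vectors $v_1,\dots,v_d$ whose coordinate functionals $f_1,\dots,f_d$ also have norm one. Below we regard functionals on $L$ as affine functions on $K$ by fixing an origin in $K$.

> **Algorithm 1.** Parameter: $\lambda$. Set $\Phi_1=3d^2\kappa^2\Psi+8F$. For $t=1,\dots,T$:
>
> 1. Let $a_t$ minimize $\Phi_t$ over $K$.
> 2. Take an Auerbach basis $(v_i,f_i)$ of $(L,\|\cdot\|_{a_t})$ and draw $i$ uniformly.
> 3. Run the design of Lemma 4(i) for $v_i$, obtaining $G_t$.
> 4. Set $\hat e_t=d\kappa G_tf_i$ and $\Phi_{t+1}=\Phi_t+\hat e_t$.

**Theorem 7** *In a game of class F or P, the regret of Algorithm 1 is at most $3\lambda T+3d^2\kappa^2W(\lambda)+8H$.*

**Proof** Put $w=a_{t+1}-a_t$, $r=|w|_{a_t}$ and $\tau=1/(1+r)$. The function $\varphi(\theta)=\Phi_t(a_t+\theta w)-\Phi_t(a_t)$ is convex and nonnegative on $[0,1]$, and $\varphi(0)=0$. Hence
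$$\varphi(1)\ge\frac{\varphi(\tau)-2\varphi(\tau/2)+\varphi(0)}{\tau}.$$
Affine terms vanish from this second difference. By (5) and (6), the second difference of $\Psi$ is at least $\frac29\tau^2\|w\|_{a_t}^2$. By (B2), that of $F$ is at least $\tau^2r^2/16$. Therefore
$$\varphi(1)\ge\tfrac\tau2\big(d^2\kappa^2\|w\|_{a_t}^2+r^2\big).$$
Since $|G_t|\le1$ and $1/\tau\le2+\tau r^2$,
$$|\hat e_t(w)|\le d\kappa|G_t|\,\|w\|_{a_t}\le\frac{G_t^2}{2\tau}+\frac\tau2d^2\kappa^2\|w\|_{a_t}^2\le G_t^2+\varphi(1).$$
It follows that $\Phi_{t+1}(a_{t+1})-\Phi_t(a_t)\ge\hat e_t(a_t)-G_t^2$. Summing, for every $a\in K$,
$$\sum_t\big(\hat e_t(a_t-a)-G_t^2\big)\le\Phi_1(a)-\min_K\Phi_1\le3d^2\kappa^2W(\lambda)+8H.$$
Conditionally on the past and on $X_t$, we have $\mathbb E\hat e_t(v)=v(X_t)$ for $v\in L$, and
$$\mathbb E\ell_{B_t}(X_t)\le a_t(X_t)+3\lambda-\mathbb EG_t^2.$$
Taking expectations completes the proof. ∎

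## 4. A matching lower bound

The opponent draws the comparator by running a martingale, and turns successive pieces of the martingale into regret.

### 4.1. Playing one stage

Within a stage, the opponent biases the outcomes in favor of a secret comparator. It centers the bias at the learner's current estimate, so that the learner's forecast of the next outcome never changes. The same principle appears in Kyle's (1985) model of insider trading. Let $s=32\kappa^6$.

**Lemma 8** *Consider a game of class F or P. Let $a\in K$, and let $w$ be a finitely supported random vector with $a+w\in K$ and*
$$\mathbb Ew=0,\qquad|w|_a\le1,\qquad\|w\|_a\le s+1,\qquad\mathbb P(\|w\|_a\ge s)\ge\tfrac12.$$
*There are an integer $n\le2\kappa/\lambda$ and an opponent who knows $w$ such that every learner who initially knows only the law of $w$ has*
$$\mathbb E\sum_{t=1}^n\big(\ell_{B_t}(X_t)-(a+w)(X_t)\big)\ge\lambda n+1.$$
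*In class F the outcomes do not depend on the learner's actions.*

**Proof** By (3) and $d\le\kappa/4$, one of the pairs $(u,\xi)$ of Lemma 4 has $\mathbb E\langle\xi,w\rangle^2\ge2s^2/\kappa^3$. Put $U=\|u\|_1$ and $n=\lceil U\rceil\le2U$. Applying (2) to an action that minimizes $\langle u,\ell_b\rangle$ gives $\lambda U\le\kappa$, so $n\le2\kappa/\lambda$. Inequality (2) also gives $\langle u,z-a\rangle\ge-\kappa$ for every $z\in D$. By (B1), $|\langle u,w\rangle|\le\kappa$.

Replace $\xi$ by $\xi-cu$, where $c=\sum_x\xi(x)/U\in[-\kappa,\kappa]$. Now $\xi$ sums to zero and $|\xi|\le2\kappa u$. Each $I_b$ decreases by $c^2U$, so (2) still holds. The variable $Z=\langle\xi,w\rangle$ has changed by at most $\kappa^2$, and so
$$|Z|\le2s,\qquad\nu_1:=\operatorname{Var}Z\ge s^2/\kappa^3.$$

Let $\eta=2\kappa/\nu_1\le2\kappa^4/s^2$. Let $m_t$ and $\nu_t$ be the posterior mean and variance of $Z$ given the actions and symbols before round $t$. The opponent draws $X_t$ from
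$$\frac{u-\eta(Z-m_t)\xi}{U}.$$
This is a distribution because $8s\kappa\eta\le1$. In class F, $m_t$ depends only on earlier outcomes.

Given the learner's information, $X_t$ has distribution $u/U$. Since $\mathbb Ew=0$, the expected regret of round $t$ against $a+w$ is
$$\frac1U\,\mathbb E\big[\langle u,\ell_{B_t}-a\rangle+\eta\nu_t\big].\tag{7}$$
If action $b$ produces symbol $\sigma$, Bayes' rule gives
$$m_{t+1}-m_t=-\eta\nu_t\frac{(S_b\xi)_\sigma}{(S_bu)_\sigma}.$$
The conditional expected decrease of $\nu_t$ is therefore $\eta^2\nu_t^2I_b(u,\xi)/U$. Put $J=U^{-1}\sum_{t\le n}\mathbb EI_{B_t}(u,\xi)$. Since $\nu_t\le4s^2$, we have $\mathbb E\nu_t\ge\nu_1-16s^4\eta^2J$.

Summing (7) and using (2), the regret is at least
$$\lambda n+\frac J4+\frac nU\big(\kappa-16s^4\eta^3J\big).$$
This is at least $\lambda n+\kappa$, because $1\le n/U\le2$ and $32s^4\eta^3\le1/4$. ∎

### 4.2. Playing the whole game

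**Lemma 9** *In a game of class F or P,*
$$R_T\ge\min\Big\{\frac{\lambda T-2\kappa}{16},\ \frac{W(\lambda)}{(2\kappa)^{13}}-2-80H\Big\}.$$

**Proof** Split the martingale of Lemma 5 into stages. A stage starting at $a$ ends as soon as its displacement $w$ satisfies $\|w\|_a\ge s$ or $|w|_a\ge1/4$, or the martingale ends. Call the stage *active* if, conditionally on the signs before it, $\mathbb P(\|w\|_a\ge s)\ge1/2$. Lemma 8 applies to every active stage.

By John's theorem, $\|\cdot\|_a$ is within a factor $\sqrt d$ of a Euclidean norm. Using (5) and orthogonality of increments, the conditional expected variation of any stage is at most
$$\tfrac{16}9d(s+1)^2\le2ds^2.$$

By (B2) and (B3), the expected number of stages ending with $|w|_a\ge1/4$ is at most $40H$. An inactive stage ends in this way, or ends the martingale, with conditional probability at least $1/2$. Hence the expected number of inactive stages is at most $2+80H$.

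The opponent draws all signs in advance and goes through the stages. It spends no rounds on inactive stages and uses Lemma 8 on active ones. If the next active stage does not fit in the remaining rounds, it aborts. Let $p$ be the probability of aborting, $N$ the number of rounds used, and $a^*$ the last point reached.

Later signs are independent of the play so far. Thus, on the rounds of any stage, the expected regret against $a^*$ equals the expected regret against the endpoint of that stage. Lemma 8 applies even if the learner is told all signs of earlier stages. Writing $A$ for the number of active stages played, the expected regret against $a^*$ in the first $N$ rounds is at least
$$\lambda\,\mathbb EN+\mathbb EA.$$

If $p\ge1/16$, this is at least $(\lambda T-2\kappa)/16$. Otherwise, the expected variation left after aborting is at most $pW(\lambda)\le W(\lambda)/16$. The completed stages then carry variation at least $W(\lambda)/16$, so
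$$\mathbb EA\ge\frac{W(\lambda)}{32ds^2}-2-80H,\qquad\text{where }32ds^2\le(2\kappa)^{13}.$$

It remains to fill the last $T-N$ rounds. In class P, draw the outcomes from $\pi$, which adds no expected regret. Conditioning on the signs then gives an opponent and a fixed mixed comparator with the required regret.

In class F, draw them independently from the empirical distribution $\hat q$ of the first $N$ outcomes, chosen arbitrarily if $N=0$. The learner's additional expected loss is at least $(T-N)\phi(\hat q)$. An action optimal for $\hat q$ has exactly this additional expected loss, and is at least as good as $a^*$ on the first $N$ rounds. The outcome sequence is independent of the learner, so some fixed sequence forces the required regret. ∎

The next lemma shows that additive logarithmic terms do not affect the order of growth.

**Lemma 10** *Every nontrivial game has $R_T=\Omega(\log T)$, even against oblivious opponents.*

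**Proof** If $\phi$ were affine, every finite set of outcomes would have a common optimal action, and compactness would make the game trivial. So there are $q^0,q^1$ for which $\varphi(\theta)=\phi((1-\theta)q^0+\theta q^1)$ is not affine.

Draw $\theta$ uniformly from $[0,1]$. In each round draw a Bernoulli($\theta$) label $Y_t$, and then $X_t\sim q^{Y_t}$. Even if past labels are revealed, Laplace's rule of succession shows that the expected regret of round $t$, against the action optimal for $\theta$, is at least
$$\frac1t\sum_{k=1}^t\varphi\Big(\frac k{t+1}\Big)-\int_0^1\varphi.$$
Subtracting an affine function leaves this unchanged, so assume that $\varphi(0)=\varphi(1)=0$ and $\alpha=\int\varphi>0$. The slope of $\varphi$ has total variation at most $2$. The trapezoid rule with $t+1$ intervals therefore has error at most $1/(4(t+1)^2)$. The display is at least $\alpha/t-1/(4t(t+1))$, and summing proves the claim. ∎

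We can now state the main theorem.

**Theorem 11** *There is a universal constant $C$ such that, for every game of class F or P and every $T\ge2$,*
$$\frac{\Lambda_T}{2(2\kappa)^{13}}-C\kappa\log T\ \le\ R_T\ \le\ 3d^2\kappa^2\Lambda_T+Cd\log T.$$
*For each nontrivial game in these classes, $R_T=\Theta(\Lambda_T+\log T)$ as $T\to\infty$. In class F the same holds against oblivious opponents.*

**Proof** The upper bound follows from $R_T\le T$ and Theorem 7, since restricting to $\lambda\ge1/T$ raises the infimum by at most one. For the lower bound we may assume that $\Lambda_T\ge2$. Then $\lambda=\Lambda_T/(2T)$ lies in $[1/T,1]$ and satisfies $W(\lambda)\ge\Lambda_T/2$. Apply Lemma 9. The second claim follows from Lemma 10. ∎

## 5. Consequences

Put $\widetilde W(\lambda)=W(\lambda)+\log(e/\lambda)$. For a nontrivial game of class F or P, Theorem 11 says that $R_T$ has the order of $\inf_\lambda(\lambda T+\widetilde W(\lambda))$. Below, $c$ and $C$ denote positive constants.

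### 5.1. Logarithmic regret

For class F and $\delta>0$, define
$$\gamma(\delta)=1+\sup_q\ \sup_{k,k'\in K}\frac{\operatorname{Var}_q(k-k')}{\Delta_k(q)+\Delta_{k'}(q)+\delta}.$$
Since $\langle q,k-k'\rangle^2\le\Delta_k(q)+\Delta_{k'}(q)$, we have
$$\langle q,(k-k')^2\rangle\le\gamma(\delta)\big(\Delta_k(q)+\Delta_{k'}(q)+\delta\big).\tag{8}$$
The lower bound in the next lemma says that difficulty at one scale persists at all finer scales. The proof is in Appendix B.

**Lemma 12** *In class F, for $0<\lambda\le\delta\le1$ and universal $c,C$,*
$$c\,\gamma(\delta)\log(e\delta/\lambda)\le\widetilde W(\lambda)\le Cd\,\gamma(\lambda)\log(e/\lambda).$$

Following Vovk (1998), call the game *mixable* if there is $\eta>0$ with the following property. For every finitely supported random point $A$ of $K$, some $k\in K$ satisfies $\mathbb Ee^{\eta(k(x)-A(x))}\le1$ for all $x$. Vovk's theorem concerns experts whose advice varies adversarially. Here we obtain necessity already for constant comparators.

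**Theorem 13** *A nontrivial game of class F has $R_T=\Theta(\log T)$ if it is mixable. Otherwise $R_T/\log T\to\infty$.*

**Proof** If $\gamma$ is bounded, Lemma 12 and Theorem 11 give $R_T=\Theta(\log T)$. If not, Lemma 12 gives $W(\lambda)/\log(1/\lambda)\to\infty$ as $\lambda\to0$. Since $\Lambda_T\ge\min\{\sqrt T,W(T^{-1/2})\}$, it follows that $R_T/\log T\to\infty$.

Boundedness of $\gamma$ is a Bernstein condition, whose relation to mixability is known (van Erven et al., 2015). We include the argument. Suppose that $\gamma\le1/\eta$, and let $k$ be optimal for $q$. By (8) and $e^z\le1+z+z^2$ for $|z|\le1$, we have $\langle q,e^{\eta(k-a)}\rangle\le1$ for all $a\in K$. The minimax theorem gives mixability.

Conversely, apply mixability to the uniform distribution on $\{a,a'\}$. It gives $k\in K$ with
$$k\le\frac{a+a'}2-\frac1\eta\log\cosh\frac{\eta(a-a')}2\le\frac{a+a'}2-c_\eta(a-a')^2.$$
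Averaging under $q$ shows that $\gamma\le1+1/(2c_\eta)$. ∎

### 5.2. Two outcomes

Call $r:[1,\infty)\to(0,\infty)$ *admissible* if it is unbounded, nondecreasing and convex in $\log T$, and if for some $C$
$$r(T')\le C\sqrt{T'/T}\;r(T)\qquad\text{for all }T'\ge T.$$

**Theorem 14** *Every nontrivial game of class F with two outcomes has $R_T=\Theta(r(T))$ for an admissible $r$. Conversely, every admissible $r$ arises from such a game.*

The proof is in Appendix C. For example, the orders $(\log T)^2$, $\exp(\sqrt{\log T})$ and $T^{1/3}$ all occur.

### 5.3. A bandit on the disc

Let the actions be the points $b$ of the unit disc and the outcomes be $x\in\{\pm e_1,\pm e_2\}$. The loss is $\frac12+\frac14b^\top x$, and the feedback is a Bernoulli variable $\sigma$ with this mean. The game is of class P, with $\pi$ uniform.

**Proposition 15** *Against reactive opponents, this game has $R_T=\Theta(\sqrt{T\log T})$.*

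Upper bounds of this order are familiar from Abernethy et al. (2008). The formula shows that the logarithm is also necessary.

**Proof** Identify $K$ with the disc and $L$ with $\mathbb R^2$. Write a design of cost at most $a+\lambda$ as $G=\alpha+\beta(\sigma-\frac12)$. If its mean is $v\in L$, then $v=\mathbb E[\beta B]$. Averaging the cost under $\pi$ gives $\mathbb E\beta^2\le4\lambda$, and the four cost constraints give $\|\mathbb EB-a\|_2\le6\lambda$.

Let $n$ be a unit vector with $n^\top a=\|a\|_2$. If $v\perp n$, Cauchy–Schwarz gives
$$\|v\|_2^2\le4\lambda\,\mathbb E[1-(n^\top B)^2]\le8\lambda\big(1-\|a\|_2^2+6\lambda\big).$$
Start a martingale at the origin and take steps perpendicular to the current position, of squared length $(1-\|a_i\|_2^2)/2$. Then $1-\|a_i\|_2^2=2^{-i}$. Every step with $2^{-i}\ge\lambda$ contributes at least $1/(112\lambda)$ to the variation.

Conversely, if $|v|_a\le1$, the points $(a\pm v)/(1+2\lambda)$ lie in the disc. Play them with equal probability, and use $G=\pm\sqrt{\lambda/2}\,\sigma$ with the matching sign. This shows that $\|v\|_a^2\le18|v|_a^2/\lambda$. By Lemma 5, $W(\lambda)=\Theta(\lambda^{-1}\log(e/\lambda))$. Apply Theorem 11. ∎

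## 6. Discussion

In both classes, one geometric function determines the order of the minimax regret, including its logarithmic factors. By Lemma 6 and telescoping, $W(\lambda)$ is also the smallest range of a function satisfying (6). A martingale therefore certifies a lower bound, a regularizer certifies an upper bound, and the best certificates agree. In particular, following a regularized leader with unbiased estimates attains the optimal order in every nontrivial game of these classes.

The result has limitations. In class P the lower bound uses the learner's past observations, and we do not know whether the same formula holds against oblivious opponents. Games outside the two classes are not covered, because Lemma 4 may fail for them. We have not optimized the powers of $\kappa$, and we do not claim that $\Psi$ can be computed efficiently. Finally, the proof of Theorem 14 uses an identity special to two outcomes. The list of possible rates for larger alphabets remains open.

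## Appendix A. Proof of Lemma 4

**Class F.** For (i), use $g=v/\kappa$ and a mixed action $k$ with $k+v^2/\kappa^2\le a+\lambda$.

For (ii), consider the quadratic forms $Q_u(v)=\langle u,v^2\rangle$, where $u\ge0$ and $\langle u,a+\lambda-k\rangle\le1$ for all $k\in K$. They form a bounded convex set, and by (1) their supremum is $\|\cdot\|_a^2$. A form $Q^*$ of maximal determinant in the closure satisfies $\operatorname{tr}((Q^*)^{-1}Q_u)\le d$ for every such $u$. Approximating $Q^*$, we find $u$ with
$$\|v\|_a^2/(2d)\le Q_u(v)\le\|v\|_a^2\qquad(v\in L).$$
Let $v_1,\dots,v_d$ be $Q_u$-orthonormal and put $\xi_i=uv_i$. Then $\sum_i\langle\xi_i,v\rangle^2=Q_u(v)$, which proves (3). Moreover, $I_b(u,\xi_i)=1$ and $\|v_i\|_\infty\le2\sqrt d$. Obtain $u_i$ by adding a unit mass to $u$. This does not increase $I_b$, and $\langle u_i,\ell_b-a-\lambda\rangle\ge-3$. Thus (2) holds.

**Class P.** For (i), take a design of mean $v/2$ and cost at most $a+\lambda$. Averaging its cost under $\pi$ gives $\mathbb E_xG^2\le\lambda/\pi_{\min}$ for each $x$. Replace $G$ by $G\,\mathbb I\{|G|\le1\}$. This subtracts from the mean a vector $\beta\in O$ with $\|\beta\|_\infty\le\lambda/\pi_{\min}$.

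There is a second design with mean $\beta/\lambda$ and $|g|\le V/\pi_{\min}$. Mix the two in the ratio $1:\lambda$, obtaining mean $v/(2+2\lambda)$. Multiply all estimates by $(2+2\lambda)/\kappa\le\pi_{\min}/V$. The resulting design has mean $v/\kappa$, estimates bounded by one, and cost at most $a+3\lambda$.

For (ii), take the coordinate functionals of an Auerbach basis of $L$. They satisfy (3). Extend one of them to $O$ with norm one, and represent it by $\xi\in O$. Every design of cost at most $a+\lambda$ has $\langle\xi,\text{mean}\rangle\le1$. Means and costs are affine under mixing, and playing $a$ with $g=0$ is strictly feasible. Lagrange duality therefore gives $u\ge0$ such that every design satisfies
$$\langle\xi,\text{mean}\rangle-\langle u,\text{cost}-a-\lambda\rangle\le1.$$
Taking a single action $b$ and maximizing over $g$ gives
$$\tfrac14I_b(u,\xi)\le1+\langle u,\ell_b-a-\lambda\rangle.$$
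An action minimizing $\langle u,\ell_b\rangle$ shows that $\|u\|_1\le1/\lambda$. Hence $I_b(u,\xi)\le8/\lambda$ for all $b$, and Cauchy–Schwarz gives $\|S_b\xi\|_1\le3/\lambda$. Applying the definition of $V$ to $\xi/\|\xi\|_\infty$,
$$\|\xi\|_\infty\le\frac{\langle\xi,\xi\rangle}{\|\xi\|_\infty}\le V\sup_b\|S_b\xi\|_1\le\frac{3V}\lambda.$$
Finally, replace $u$ by $u+\pi/\lambda$. This ensures that $|\xi|\le\kappa u$ and $\|u\|_1\ge1$. It does not increase $I_b$, and it lowers $\langle u,\ell_b-a-\lambda\rangle$ by exactly one. Thus (2) holds. ∎

## Appendix B. Proof of Lemma 12

**Upper bound.** Let $|v|_a=1$. By (B1), $a\pm v=k^\pm+\lambda e^\pm$ with $k^\pm\in K$ and $\|e^\pm\|_\infty\le1$. The gaps of $k^+$ and $k^-$ at $q$ sum to at most $2\Delta_a(q)+2\lambda$. By (8),
$$4\langle q,v^2\rangle\le2\gamma(\lambda)\big(2\Delta_a(q)+3\lambda\big)+8\lambda^2.$$
Hence $\|v\|_a^2\le4\gamma(\lambda)|v|_a^2$ for all $v$, and Lemma 5 applies.

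**Lower bound.** If $\gamma(\delta)\le33$, the logarithmic term in $\widetilde W$ suffices. Otherwise choose $q,k,k'$ such that, with $v=k-k'$ and $\delta'=\Delta_k(q)+\Delta_{k'}(q)+\delta$,
$$h:=\operatorname{Var}_q(v)/\delta'\ge(\gamma(\delta)-1)/2\ge16.$$
Put $\xi=(4/h)\,q\,(v-\langle q,v\rangle)$. Then $|\xi|\le q/2$, $\langle\xi,v\rangle=4\delta'$ and $\sum_x\xi(x)^2/q(x)=16\delta'/h$.

For $|\theta|\le1$, let $q_\theta=q+\theta\xi$, let $k_\theta$ be optimal for $q_\theta$, and let $\psi(\theta)=-\langle\xi,k_\theta\rangle$. Extend all three to be constant on each side of $[-1,1]$. Optimality gives
$$0\le\Delta_{k_\theta}(q_{\theta'})\le(\theta-\theta')\big(\psi(\theta)-\psi(\theta')\big),\tag{9}$$
so $\psi$ is nondecreasing. Comparing $k_1$ with $k'$, and $k_{-1}$ with $k$, gives
$$\mu:=\psi(1)-\psi(-1)\ge4\delta'-\Delta_k(q)-\Delta_{k'}(q)\ge3\delta'.$$

Draw $\theta_0$ uniformly from $[-2,2]$ and put $\theta_i=\theta_0+\sum_{j\le i}\varepsilon_j2^{-j}$. Let $n=1+\lfloor\log_4(\delta/\lambda)\rfloor$. For each fixed $\theta_0$, the points $a_i=\mathbb E[k_{\theta_n}\mid\varepsilon_1,\dots,\varepsilon_i]$ form a dyadic martingale.

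Fix $i<n$, and let
$$\eta=2^{-i-1},\qquad Y=-\langle\xi,v_i\rangle,\qquad Y'=\psi(\theta_i+2\eta)-\psi(\theta_i-2\eta).$$
For $o,o'\in[-1,1]$, the average of $\psi(\theta_0+o)-\psi(\theta_0+o')$ is $(o-o')\mu/4$. Thus $\mathbb EY=\eta\mu/4$ and $\mathbb EY'=\eta\mu$. By (9), $\Delta_{a_i}(q_{\theta_i})\le2\eta Y'$. Since $q_{\theta_i}\ge q/2$, formula (1) and Cauchy–Schwarz give
$$\|v_i\|_{a_i}^2\ge\frac h{32\delta'}\cdot\frac{Y^2}{2\eta Y'+\lambda}.$$
By Jensen's inequality and $\lambda\le4^{-i}\delta\le2\eta^2\mu$, the expectation of the right side is at least
$$\frac h{32\delta'}\cdot\frac{\eta^2\mu^2/16}{4\eta^2\mu}\ge\frac h{700}.$$
Summing over $i$ gives $W(\lambda)\ge nh/700$, as required. ∎

## Appendix C. Proof of Theorem 14

**An upper bound by scales.** We first show that, with two outcomes and $\lambda\le\lambda_0\le1$,
$$\widetilde W(\lambda)\le C\Big(\widetilde W(\lambda_0)+\sum_{j\ge0:\ 2^j\lambda<2\lambda_0}\gamma(2^j\lambda)\Big).\tag{10}$$
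For $\delta>0$, define the convex function
$$\Psi_\delta(a)=\max\Big\{0,\ \max_{q,k}\Big[\frac{\langle q,(a-k)^2\rangle}\delta+2\gamma(\delta)\Big(1-\frac{\Delta_a(q)}\delta\Big)\Big]\Big\},$$
where $k\in K$ ranges over the points optimal for $q$. By (8), the bracket is at most $\gamma(\delta)(3-\Delta_a(q)/\delta)$. So $0\le\Psi_\delta\le3\gamma(\delta)$.

If $\Delta_a(q)\le\delta$ for some $q$, the inner maximum is nonnegative and is attained at a $q^*$ with $\Delta_a(q^*)\le3\delta$. A step $a\to a\pm v$ then raises the expectation of $\Psi_\delta$ by at least $\langle q^*,v^2\rangle/\delta$.

Consider a step of the martingale of Lemma 5, and let $q$ attain the supremum in (1). If $\Delta_a(q)\ge\lambda_0$, its squared norm is at most twice its squared norm at parameter $\lambda_0$. Otherwise, let $\delta$ be the smallest number $2^j\lambda$, $j\ge0$, that is at least $\Delta_a(q)$. With two outcomes,
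$$\langle q-q^*,v^2\rangle=\big(v(0)+v(1)\big)\langle q-q^*,v\rangle.$$
By (B1), $\|v\|_\infty\le\frac32|v|_a$ and $|\langle q',v\rangle|\le(\Delta_a(q')+\lambda)|v|_a$ for every distribution $q'$. Hence
$$\|v\|_a^2\le\frac2\delta\langle q,v^2\rangle\le\frac2\delta\langle q^*,v^2\rangle+36|v|_a^2.$$
Summing over the steps, telescoping each $\Psi_\delta$ and using Lemma 5 proves (10).

**Necessity.** Let $w(z)=\widetilde W(e^{-z})$. It is nondecreasing, and by (1), $e^{-z}w(z)$ is nonincreasing. For $z_0\le z\le z_1$, inequality (10) and Lemma 12 give
$$w(z)\le C\Big(w(z_0)+\frac{1+z-z_0}{1+z_1-z}\,w(z_1)\Big).\tag{11}$$
The map $z\mapsto t=z+\log w(z)$ has difference quotients in $[1,2]$. Define $\rho(t)=w(z)$. Then (11) holds for $\rho$ with a different constant, and $e^{-t/2}\rho(t)$ is nonincreasing. At $T=e^t$ and $\lambda=e^{-z}$ we have $\lambda T=\widetilde W(\lambda)$. Therefore $R_T=\Theta(\rho(\log T))$.

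Let $t=(1-\theta)t_0+\theta t_1$, with $t_0\le t_1$ and $\theta\in[0,1]$. We claim that
$$\rho(t)\le C\big((1-\theta)\rho(t_0)+\theta\rho(t_1)\big).$$
For $\theta\ge1/2$ this follows from monotonicity. For $\theta<1/2$ and $t-t_0\le1$ it follows from the growth bound. In the remaining case, the fraction in (11) is at most $4\theta$. Thus $\rho$ is within a constant factor of its greatest convex minorant. This minorant, extended as a constant to the left, gives an admissible rate.

**Sufficiency.** Let $r$ be admissible, and put
$$r_k=r(4^k),\qquad\bar h_k=\sup_{j\ge k}2^{k-j}(r_{j+1}-r_j).$$
Then $0<\bar h_k\le\bar h_{k+1}\le2\bar h_k$ and $\bar h_k=O(r_k)$. Also,
$$r_{k+1}-r_k\le\bar h_k\le r_{k+1}-r_k+\bar h_{k+1}/2,$$
so $\sum_{k\le n}\bar h_k=\Theta(r_n)$. Round $\bar h_k/\bar h_0$ down to a power of two, called $h_k$. We have
$$h_0=1,\qquad h_k/h_{k-1}\in\{1,2\},\qquad\Sigma_n:=\sum_{k\le n}h_k=\Theta(r_n).$$
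Put $m_k=h_k2^{-k}$ and $\delta_k=h_k4^{-k}$.

Let $y:[0,1]\to[\frac14,\frac34]$ be the quantile function of
$$\frac14+\frac12\sum_{k\ge1:\ h_k=h_{k-1}}\beta_k2^{-k},$$
where the $\beta_k\in\{0,1\}$ are independent fair bits. Fixing the bits up to $k$ splits this law into blocks of mass $m_k$, supported on intervals of length $2^{-k-1}$ with disjoint interiors. Consider the game with actions $b\in[0,1]$, outcomes $x\in\{0,1\}$ and losses
$$\ell_b(x)=x+\int_0^b(y(z)-x)\,dz.$$
We identify a distribution with the probability $q$ of outcome $1$.

For the upper bound, let $b_q$ be optimal for $q$ and put $m=|b-b_q|$. The gap of $b$ is the integral of $|y-q|$ between $b_q$ and $b$. An interval of length $\ell$ has mass at most $2h_k\ell+2m_k$. If $m\ge8m_k$, it follows that $|y-q|\ge m/(8h_k)$ on at least half of the range of integration. In all cases,
$$m^2\le16h_k\Delta_{\ell_b}(q)+64h_k\delta_k.$$
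Since $|\ell_b-\ell_{b_q}|\le m$, Jensen's inequality gives $\gamma(\delta_k)=O(h_k)$. By (10) with $\lambda_0=1$, we get $\widetilde W(\delta_n)=O(\Sigma_n)$. As $4^n\delta_n=h_n$, this proves $\Lambda_{4^n}=O(\Sigma_n)$.

For the lower bound, draw $b$ uniformly, and let $a_i$ be the conditional mean of $\ell_b$ given the first $i$ binary digits of $b$. Step $i$ satisfies $|v_i(0)-v_i(1)|=2^{-i-2}$. Suppose that $m_k=2^{-i}$, and let $q$ be the value of $y$ at the midpoint of the current dyadic interval. Then $\Delta_{a_i}(q)\le\delta_k$ and $\langle q,v_i^2\rangle\ge cm_k^2$. For $\lambda\le\delta_k$, the step contributes at least $ch_k$ to the variation.

For each $i$, use the largest $k\le n$ with $m_k=2^{-i}$, if there is one. The numbers $h_k$ double along a run of equal $m_k$, so $W(\delta_n)\ge c\Sigma_n$. If $\delta_{k+1}<\lambda\le\delta_k$ with $k<n$, then $W(\lambda)\ge c\Sigma_k$ and
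$$4^n\lambda\ge2^{n-k-1}h_n\ge\Sigma_n-\Sigma_k.$$
Hence $\Lambda_{4^n}=\Theta(\Sigma_n)=\Theta(r(4^n))$. Monotonicity of $\Lambda_T$ and the bound $r(4T)=O(r(T))$ extend this to all horizons. Since $\Sigma_n>n$, Theorem 11 gives $R_T=\Theta(r(T))$. ∎
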